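# LEAST SQUARES ESTIMATION OF LINEAR FUNCTIONALS OF A BIVARIATE DISTRIBUTION WITH EQUAL CONTINUOUS MARGINALS: A SHORT PROOF VIA MONOTONICITY

Claude

*Autonomous unpublished manuscript*

Peng and Schick (2005) estimate a linear functional of a bivariate distribution with equal marginals by least squares on $m$ estimated basis functions. We give a short proof of the asymptotic expansion of their estimator. As they do, we assume that the common marginal is continuous and that the correlation of $a(X)$ and $a(Y)$ stays away from $\pm1$ as the function $a$ varies. The proof uses only the monotonicity and the uniform root-$n$ consistency of the estimated marginal, so its dependence on the individual observations never has to be analyzed. We need $m\to\infty$ and $m^4/n\to0$, which is weaker than the original requirement $m^5/n\to0$. Efficiency follows under their tangent space and nondegeneracy conditions.

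*AMS subject classifications.* Primary 62G05, 62G20.

*Key words and phrases.* Equal marginals, least squares series estimator, estimated basis, efficient influence function, Dvoretzky–Kiefer–Wolfowitz inequality.

## 1. Introduction

Consider independent pairs $(X_1,Y_1),\dots,(X_n,Y_n)$, each distributed like a pair $(X,Y)$ with law $Q$. The quantity to be estimated is
$$\theta=\int\psi\,dQ$$
for a given $\psi\in L_2(Q)$. Information about the marginals of $Q$ can be used to improve on the sample mean of $\psi$. For known marginals, efficient estimators were obtained by Bickel, Ritov and Wellner (1991) from the minimum chi-square principle and by Peng and Schick (2002) from least squares.

Peng and Schick (2005) treat the case in which $X$ and $Y$ share an unknown continuous distribution function $F$. Every difference $a(X)-a(Y)$ with $a\in L_2(F)$ is then centered, and can be subtracted from $\psi$ without creating bias. To choose such a difference, they use the pooled empirical distribution function
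$$\hat F(x)=\frac1{2n}\sum_{j=1}^n\big(\mathbf 1[X_j\le x]+\mathbf 1[Y_j\le x]\big)\tag{1.1}$$
and the vector $u=(u_1,\dots,u_m)^\top$ of cosines $u_k(t)=\sqrt2\cos(\pi kt)$, $0\le t\le1$. Their estimator is
$$\hat\theta_n=\frac1n\sum_{j=1}^n\Big(\psi(X_j,Y_j)-\hat\beta^\top\big[u(\hat F(X_j))-u(\hat F(Y_j))\big]\Big),\tag{1.2}$$
where $\hat\beta$ minimizes the sum of the squares of the summands. All minimizers give the same value of $\hat\theta_n$. Their main result, Theorem 4.1, states that under Assumption 1 below, and for $m\to\infty$ with $m^5/n\to0$,
$$\hat\theta_n=\frac1n\sum_{j=1}^n\big(\psi(X_j,Y_j)-a_*(X_j)+a_*(Y_j)\big)+o_p(n^{-1/2}).\tag{1.3}$$
Here $a_*(X)-a_*(Y)$ is the difference closest to $\psi$ in $L_2(Q)$. Under the conditions recalled in Section 3, this makes $\hat\theta_n$ efficient.

The main obstacle is that $\hat F$ is evaluated at the observations from which it was computed. Drawing on Schick (1987), Peng and Schick pass to versions of $\hat F$ that omit one pair and two pairs, and bound the covariances of the resulting summands. A separate lemma controls $\hat\beta$ by perturbing the inverse of the Gram matrix. The closest later work known to us is by Wang and Peng (2023). They obtain (1.3) for a different estimator, based on empirical likelihood weights, when $m^6/n\to0$. For estimated trigonometric bases they use a second order Taylor expansion; see the proof of their Theorem 2.2. Portier and Segers (2019) study least squares with a growing number of known centered regressors, where the obstacle does not arise.

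We avoid the dependence question altogether. Since $F$ and $\hat F$ are monotone and uniformly close, the sets $\{F\le t\}$ and $\{\hat F\le t\}$ differ by an interval inside a nonrandom window of mass of order $n^{-1/2}$. In every subinterval of that window, the numbers of $X$'s and $Y$'s agree up to order $n^{1/4}$. It therefore does not matter how the data select the interval. Integration over $t$ and Bessel's inequality then handle all $m$ basis functions at once. The coefficients take only a few more lines once the regressors are orthonormalized. No omitted observations, covariances between summands or second derivatives appear.

The ingredients have precedents. Writing a rank statistic as an integral of an empirical process at random times is the approach of Pyke and Shorack (1968), and local oscillation bounds of this order go back to Bahadur (1966). Orthonormalizing the regressors is standard for series estimators (Newey (1997)), and our comparison of Gram matrices appears in an equivalent form in Wang and Peng (2023). The efficiency framework and the splitting of the error into three terms are those of Peng and Schick (2005).

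Section 2 normalizes the regressors and proves the counting bound. Section 3 shows when (1.3) implies efficiency. Section 4 states and proves the theorem, using one lemma whose proof is given in Section 5.

## 2. Some preliminaries

From now on, both marginals of $Q$ have the continuous distribution function $F$. We use the same letter for a distribution function and its measure, and write $L_{2,0}$ for the centered elements of $L_2$. The Euclidean norm of a vector is denoted by $|\cdot|$.

**Assumption 1.** *For some $\rho<1$, every $a\in L_2(F)$ satisfies*
$$|\operatorname{Cov}(a(X),a(Y))|\le\rho\operatorname{Var}(a(X)).$$

For $a\in L_{2,0}(F)$ put $Ba(x,y)=a(x)-a(y)$. Then $\int Ba\,dQ=0$, and Assumption 1 gives
$$2(1-\rho)\int a^2\,dF\le\int(Ba)^2\,dQ\le4\int a^2\,dF.\tag{2.1}$$
So $B$ has closed range, and the projection of $\psi$ onto this range is $Ba_*$ for a unique $a_*\in L_{2,0}(F)$.

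The variable $F(X)$ is uniform and determines $X$ almost surely. Hence $u_1\circ F,u_2\circ F,\dots$ is an orthonormal basis of $L_{2,0}(F)$. By (2.1), the covariance matrix $S$ of $u(F(X))-u(F(Y))$ has no eigenvalue below $2(1-\rho)$. Set
$$v=S^{-1/2}u,\qquad Z=v(F(X))-v(F(Y)),\qquad\gamma=E[Z\psi(X,Y)].$$
Then $E[Z]=0$ and $E[ZZ^\top]=I$. Thus $\gamma^\top Z$ is the projection of $\psi$ onto the span of $B(u_1\circ F),\dots,B(u_m\circ F)$. These spans increase with $m$, and their union is dense in the range of $B$. Therefore
$$|\gamma|^2\le\int\psi^2\,dQ\quad\text{and}\quad E\big[(\gamma^\top Z-Ba_*(X,Y))^2\big]\to0\ \text{ as }m\to\infty.\tag{2.2}$$

We have $u_k'(t)=-\pi k\sqrt2\sin(\pi kt)$, and the functions $\sqrt2\sin(\pi kt)$ are orthonormal on $[0,1]$. With $C=\pi(1-\rho)^{-1/2}$ it follows that
$$|v(t)|\le Cm^{1/2},\qquad|v'(t)|\le Cm^{3/2},\qquad0\le t\le1,\tag{2.3}$$
and, by Bessel's inequality, that
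$$\Big|\int_0^1v'(t)g(t)\,dt\Big|^2\le C^2m^2\int_0^1g(t)^2\,dt,\qquad g\in L_2[0,1].\tag{2.4}$$

Let $G_k$ be the empirical distribution function of $k$ independent observations from $G$. The inequality of Dvoretzky, Kiefer and Wolfowitz (1956), with the constant of Massart (1990), says that $P(k^{1/2}\sup|G_k-G|>s)\le2e^{-2s^2}$ for $s>0$. Integration gives
$$E\big[\sup|G_k-G|^2\big]\le1/k.\tag{2.5}$$
We apply this to the observations in a window. For an interval $K$, let
$$\nu(K)=\#\{j:X_j\in K\}-\#\{j:Y_j\in K\}.$$

**Lemma 2.1.** *For each nonrandom interval $J$, the supremum over its subintervals $K$ satisfies*
$$E\Big[\sup_{K\subset J}\nu(K)^2\Big]\le36\,nF(J).$$

**Proof.** We may assume $F(J)>0$. Let $G$ be $F$ conditioned on $J$, and let $N(K)=\#\{j:X_j\in K\}$. For $K\subset J$,
$$N(K)-nF(K)=\big[N(K)-N(J)G(K)\big]+\big[N(J)-nF(J)\big]G(K).$$
Given $N(J)$, the $X_j$ that fall in $J$ form a random sample from $G$. By (2.5), the supremum of the square of the first term has mean at most $4E[N(J)]=4nF(J)$. For the second term, the corresponding mean is at most $\operatorname{Var}N(J)\le nF(J)$. So $\sup_{K\subset J}|N(K)-nF(K)|$ has $L_2$ norm at most $3(nF(J))^{1/2}$. The same holds for the $Y_j$, and $nF(K)$ cancels on subtraction. □

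## 3. Efficiency considerations

A function $h\in L_2(Q)$ is a *tangent* if there are distributions $Q_{n,h}$ with equal marginals and $Q$-densities $1+n^{-1/2}h_n$ such that $h_n\to h$ in $L_2(Q)$. Fix one such sequence for each tangent, and let $H$ be the set of tangents. An estimator $T_n$ is *regular* if $n^{1/2}(T_n-\int\psi\,dQ_{n,h})$ has a limit law under $Q_{n,h}$ that is the same for all $h\in H$.

Put $\psi_\#=\psi-\theta-Ba_*$. In addition to Assumption 1, the efficiency statement of Peng and Schick (2005) assumes that
$$H=\Big\{h\in L_{2,0}(Q):\int h\,Ba\,dQ=0\text{ for all }a\in L_{2,0}(F)\Big\}\quad\text{and}\quad\int\psi_\#^2\,dQ>0.\tag{3.1}$$

We use the convolution theorem in the following form; see Pfanzagl and Wefelmeyer (1982, Theorem 9.3.1) or Bickel et al. (1993, page 63). Suppose that $H$ is a closed linear space and that a nonzero $g\in H$ satisfies
$$n^{1/2}\Big(\int\psi\,dQ_{n,h}-\theta\Big)\to\int gh\,dQ,\qquad h\in H.$$
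Then the limit law of every regular estimator has $N(0,\int g^2\,dQ)$ as a convolution factor. Moreover, an estimator of the form $\theta+n^{-1}\sum_jg(X_j,Y_j)+o_p(n^{-1/2})$ is regular and has exactly this normal limit. Such an estimator is called *efficient*.

Under (3.1), the function $\psi_\#$ lies in $H$, and $\psi-\psi_\#$ is orthogonal to $H$. Consequently,
$$n^{1/2}\Big(\int\psi\,dQ_{n,h}-\theta\Big)=\int\psi h_n\,dQ\to\int\psi h\,dQ=\int\psi_\#h\,dQ.$$
We may thus take $g=\psi_\#$. Hence, under Assumption 1 and (3.1), the expansion (1.3) implies efficiency.

## 4. Asymptotic behavior of the estimator

In this section $\hat F$ may be any estimator of $F$ that is nondecreasing, takes values in $[0,1]$ and satisfies
$$\delta=\sup_x|\hat F(x)-F(x)|=O_p(n^{-1/2}).\tag{4.1}$$
The pooled estimator (1.1) qualifies by (2.5), because it is the average of two empirical distribution functions of samples from $F$. The following result therefore contains Theorem 4.1 of Peng and Schick (2005).

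**Theorem 4.1.** *Let $\psi\in L_2(Q)$, let the common marginal $F$ be continuous, and let Assumption 1 hold. Let $\hat F$ be nondecreasing with values in $[0,1]$ and satisfy (4.1). If $m\to\infty$ and $m^4/n\to0$, then the estimator (1.2) has the expansion (1.3). If (3.1) holds as well, it is efficient.*

Write $\psi_j=\psi(X_j,Y_j)$ and
$$Z_j=v(F(X_j))-v(F(Y_j)),\qquad\hat Z_j=v(\hat F(X_j))-v(\hat F(Y_j)).$$
The next lemma, proved in Section 5, shows that the errors $\hat Z_j-Z_j$ nearly cancel when summed.

**Lemma 4.1.** *Under the assumptions made for the expansion in Theorem 4.1,*
$$\Big|n^{-1/2}\sum_{j=1}^n(\hat Z_j-Z_j)\Big|=O_p(mn^{-1/4}).$$

**Proof of Theorem 4.1.** With $\hat\gamma=S^{1/2}\hat\beta$ we have $\hat\theta_n=n^{-1}\sum_j(\psi_j-\hat\gamma^\top\hat Z_j)$. The normal equations are
$$(I+A)\hat\gamma=\gamma+b,\quad\text{where}\quad A=\frac1n\sum_{j=1}^n\hat Z_j\hat Z_j^\top-I,\quad b=\frac1n\sum_{j=1}^n\hat Z_j\psi_j-\gamma.$$
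Put $\varepsilon=m^{3/2}n^{-1/2}$, which tends to zero. We claim that $|b|$ and the operator norm $\|A\|$ are $O_p(\varepsilon)$.

With $Z_j$ in place of $\hat Z_j$, both $A$ and $b$ are averages of independent centered terms. Their mean squared Euclidean norms are then at most $E[|Z|^4]/n=O(m^2/n)$ and $E[|Z|^2\psi^2]/n=O(m/n)$, by (2.3). Both bounds are $O(\varepsilon^2)$. To return to $\hat Z_j$, note that (2.3) and (4.1) give
$$\max_j|\hat Z_j-Z_j|\le2Cm^{3/2}\delta=O_p(\varepsilon).$$
This settles the claim for $b$, since $n^{-1}\sum_j|\psi_j|=O_p(1)$. For $A$, the triangle inequality gives, uniformly in unit vectors $c$,
$$(1+c^\top Ac)^{1/2}=\Big(\frac1n\sum_{j=1}^n(c^\top\hat Z_j)^2\Big)^{1/2}=\Big(\frac1n\sum_{j=1}^n(c^\top Z_j)^2\Big)^{1/2}+O_p(\varepsilon)=1+O_p(\varepsilon).$$
As $A$ is symmetric, the claim follows.

When $\|A\|\le1/2$, the normal equations give $|\hat\gamma|\le2|\gamma+b|$. By (2.2), we thus have
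$$|\hat\gamma|=O_p(1)\quad\text{and}\quad|\hat\gamma-\gamma|=|b-A\hat\gamma|=O_p(\varepsilon).$$

The remainder in (1.3), multiplied by $-n^{1/2}$, equals
$$\hat\gamma^\top n^{-1/2}\sum_{j=1}^n(\hat Z_j-Z_j)+(\hat\gamma-\gamma)^\top n^{-1/2}\sum_{j=1}^nZ_j+n^{-1/2}\sum_{j=1}^n\big(\gamma^\top Z_j-Ba_*(X_j,Y_j)\big).$$
The first term is $O_p(mn^{-1/4})$ by Lemma 4.1. The second is $O_p(\varepsilon m^{1/2})=O_p(m^2n^{-1/2})$, because $E|n^{-1/2}\sum_jZ_j|^2=m$. The third has independent centered summands, so its second moment tends to zero by (2.2). Since $m^4/n\to0$, this proves (1.3). Efficiency follows from Section 3. □

## 5. Proof of Lemma 4.1

For $0\le s\le1$ we have $v(s)=v(1)-\int_0^1v'(t)\mathbf 1[s\le t]\,dt$. Hence
$$v(\hat F(x))-v(F(x))=\int_0^1v'(t)\big(\mathbf 1[F(x)\le t]-\mathbf 1[\hat F(x)\le t]\big)\,dt.$$
By monotonicity, $\{F\le t\}$ and $\{\hat F\le t\}$ are left half-lines, possibly empty or all of $\mathbb R$. The difference of their indicators is therefore $\pm\mathbf 1_{K_t}$ for an interval $K_t$. Summing over the observations gives
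$$\sum_{j=1}^n(\hat Z_j-Z_j)=\int_0^1v'(t)\Delta(t)\,dt,\qquad\text{where }\Delta(t)=\pm\nu(K_t).$$
In view of (2.4), it suffices to show that $\int_0^1\Delta(t)^2\,dt=O_p(n^{1/2})$.

Fix $M>0$ and put $r=Mn^{-1/2}$. If $x\in K_t$, then $t$ lies between $F(x)$ and $\hat F(x)$. So on the event $\{\delta\le r\}$, the interval $K_t$ is contained in the nonrandom interval
$$J_t=\{x:|F(x)-t|\le r\}.$$
Since $F(X)$ is uniform, $F(J_t)\le2r$. Lemma 2.1 now yields
$$E\Big[\mathbf 1[\delta\le r]\int_0^1\Delta(t)^2\,dt\Big]\le\int_0^1E\Big[\sup_{K\subset J_t}\nu(K)^2\Big]\,dt\le72Mn^{1/2}.$$
By Markov's inequality,
$$P\Big(\int_0^1\Delta(t)^2\,dt>M^2n^{1/2}\Big)\le P(\delta>Mn^{-1/2})+\frac{72}M.$$
By (4.1), the right side is arbitrarily small for large $M$, uniformly in $n$. □
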